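# EFFICIENCY OF WINDOW ESTIMATES OF LOCATION AND THE ZEROS OF THE CHARACTERISTIC FUNCTION

Claude

*Autonomous unpublished manuscript*

## Summary

The window estimate of location averages the midpoints of pairs of observations, with weights that depend on their differences. With a shrinking window it is efficient at the Cauchy density. We ask how efficient it can be made when the window is chosen to suit the error density $g$. The density is assumed symmetric, with finite Fisher information and $\int x^2g^2<\infty$.

The supremum of the asymptotic efficiency over fixed signed windows, subject to a square integrability condition, is determined. It equals one if the characteristic function has no real zeros, or if the variance is finite and the zeros are simple. With simple zeros it can be less than one at every tail index in $(1/2,2)$, and it can be arbitrarily small, even for smooth unimodal densities. Using triples in place of pairs restores the value one, provided the characteristic function vanishes on no interval. For Student densities with $\nu>1/2$ degrees of freedom, the supremum over nonnegative windows is one exactly when $\nu\ge1$. An explicit window is given for $\nu>1$.

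*AMS subject classification:* Primary 62F12; Secondary 62G05, 60E10.

*Key words and phrases:* Location parameter, window estimates, kernel methods, U-statistics, asymptotic efficiency, characteristic function, Student distribution.

## 1. Introduction and estimation

Let $X_i=\mu+Y_i$, $i=1,\dots,n$, where the $Y_i$ are independent with an even probability density function (p.d.f.) $g$, and write $f(x)=g(x-\mu)$. An unknown scale is considered in Section 5. We assume throughout that $g$ is absolutely continuous and that, with $\ell=-g'/g$,

$$\mathcal I=\int \ell^2(x)g(x)\,dx<\infty,\qquad \int x^2g^2(x)\,dx<\infty. \tag{1}$$

The mean need not exist, since tails of order $|x|^{-1-\alpha}$ are allowed for every $\alpha>1/2$.

Ahmad [1] estimates $\mu$ through the functionals $\int xf^2$ and $\int f^2$, whose ratio is $\mu$ when $g$ is even. If both are estimated with an even kernel $k$ and the diagonal terms are deleted, one obtains the window estimate of Higgins and Tichenor [7],

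$$\hat\mu_2=\sum_{i<j}\tfrac12(X_i+X_j)\,k(X_j-X_i)\Big/\sum_{i<j}k(X_j-X_i). \tag{2}$$

In both papers the width of $k$ tends to zero. Higgins and Tichenor found that the estimate is then efficient at the Cauchy density, and they also applied it to the Student (Pearson VII) densities. No other density shares this property of the Cauchy. Indeed, the limiting influence function is proportional to $xg(x)$, and $\ell=cxg$ means that $(1/g)'=cx$.

By symmetry, however, (2) is consistent even if the window does not shrink. The choice $k=1$ gives the sample mean, which is efficient at the normal density. This suggests the following question: *for which $g$ can the window be chosen so that (2) is efficient?*

It is useful to allow groups of $r\ge2$ observations. Let $k$ be a real Borel function on $\mathbb R^{r-1}$ with $k(-z)=k(z)$, and put $\xi=k(Y_2-Y_1,\dots,Y_r-Y_1)$. We call $k$ a *window of order $r$* if

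$$\mathrm E\,(1+Y_1^2)\xi^2<\infty\qquad\text{and}\qquad D_k=\mathrm E\,\xi\ne0. \tag{3}$$

The corresponding estimate is

$$\hat\mu_r=\frac{\sum X_{i_1}\,k(X_{i_2}-X_{i_1},\dots,X_{i_r}-X_{i_1})}{\sum k(X_{i_2}-X_{i_1},\dots,X_{i_r}-X_{i_1})}, \tag{4}$$

where the sums run over distinct indices. It is defined arbitrarily if the denominator vanishes. Lemma 2.1 shows that $n^{1/2}(\hat\mu_r-\mu)$ is asymptotically normal, with variance $\sigma_k^2$, say. Put

$$e(k)=(\mathcal I\sigma_k^2)^{-1},\qquad e_r(g)=\sup\{e(k):k\text{ is a window of order }r\}. \tag{5}$$

Let $e_+(g)$ be the supremum over nonnegative windows of order 2.

Later work on these functionals, notably by Bickel and Ritov [2], Laurent [11] and Giné and Nickl [6], concerns efficient estimation of the functionals themselves when $f$ is unrestricted. That theory fixes the influence function and so does not address (5). Other classes of location estimates are known to attain or approach efficiency. These include linear combinations of order statistics (Chernoff, Gastwirth and Johns [3]) and procedures based on the empirical characteristic function (Feuerverger and McDunnough [5]). Wang and Gao [14] obtain adaptive estimates by averaging midpoints of pairs selected by rank. In (2) the weight of a pair depends only on its difference, and we know of no earlier determination of what this restriction costs.

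The answer depends on the real zeros of the characteristic function $\phi$ of $g$. Section 2 gives a formula for $e_2(g)$ and a sufficient condition for $e_2(g)=1$. It also gives a necessary and sufficient condition when the tails are of power type, the tail index is not an even integer, and the relevant zeros are isolated. Examples show that $e_2(g)$ can be arbitrarily small. Section 3 determines $e_+$ for Student densities with $\nu>1/2$ and exhibits the Cauchy result as a boundary case. Section 4 treats $r\ge3$, and Section 5 contains concluding remarks.

## 2. Large-sample theory of $\hat\mu_2$

Write $\mathcal Fw(t)=\int e^{itx}w(x)\,dx$, so that $\phi=\mathcal Fg$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(g\,dx)$, and let $\mathcal O$ be the space of real odd functions in it. The symbols $L^p$ and $\|\cdot\|_p$ refer to Lebesgue measure, and $H^s$ is the usual Sobolev space on the line.

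Since $\int|g'|\le\mathcal I^{1/2}$, the density is bounded and uniformly continuous. For $h\in\mathcal O$ we always write $w=hg$ and $v=\mathcal Fw$. Then $w\in L^1\cap L^2$, and $v$ is continuous, odd and purely imaginary. For $z=(z_2,\dots,z_r)$ put

$$B_h(y_1,\dots,y_r)=\prod_i g(y_i)\sum_i h(y_i),\qquad W_h(z)=\int x\,B_h(x,x+z_2,\dots,x+z_r)\,dx. \tag{6}$$

Each term of the integrand contains a translate of $w$ and at least one translate of $g$. As $w$ and $xg$ belong to $L^2$, the integral converges absolutely and is continuous in $z$. It is even in $z$. Define

$$\mathcal N_r=\{h\in\mathcal O:W_h\equiv0\}.$$

**LEMMA 2.1.** *Assume (1). Let $k$ be a window of order $r$, and put $\psi_k(x)=\sum_{i=1}^r\mathrm E[Y_1\xi\mid Y_i=x]$. Then $n^{1/2}(\hat\mu_r-\mu)$ is asymptotically normal with mean $0$ and variance $\|\psi_k\|^2/D_k^2$. Moreover $D_k=\langle\ell,\psi_k\rangle$, and*

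$$e_r(g)=\mathcal I^{-1}\min_{h\in\mathcal N_r}\|\ell-h\|^2. \tag{7}$$

*The supremum in (5) is unchanged if $k$ is required to be smooth with compact support.*

PROOF. We have $\hat\mu_r-\mu=U_n/V_n$, where $U_n$ and $V_n$ are the U-statistics with kernels $Y_1\xi$ and $\xi$. Changing the signs of all the $Y_i$ shows that $\mathrm E\,Y_1\xi=0$ and $\psi_k\in\mathcal O$. By Hoeffding [8], $V_n\to D_k$ in probability and $n^{1/2}U_n=n^{-1/2}\sum\psi_k(Y_i)+o_P(1)$. This gives the normal limit.

For $h\in\mathcal O$ and any even $k$ satisfying the first condition in (3), Fubini's theorem gives

$$\langle h,\psi_k\rangle=\mathrm E\Big[Y_1\xi\sum_i h(Y_i)\Big]=\int k(z)W_h(z)\,dz. \tag{8}$$

If $h=\ell$, the integrand in (6) is $-xP'(x)$, where $P(x)=g(x)\prod_{i\ge2}g(x+z_i)$. Integration by parts gives $W_\ell(z)=\int P(x)\,dx$, which is the p.d.f. of the differences. Hence $\langle\ell,\psi_k\rangle=D_k$, and

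$$e(k)=\langle\ell,\psi_k\rangle^2/(\mathcal I\|\psi_k\|^2).$$

Thus $\mathcal Ie_r(g)$ is the squared norm of the projection of $\ell$ on the closure of the linear space formed by the $\psi_k$.

By (1), every bounded $k$ with compact support satisfies the first condition in (3). Since $W_h$ is continuous and even, (8) shows that the orthogonal complement of this linear space in $\mathcal O$ is $\mathcal N_r$. This holds whether we use all $k$ or only the smooth compactly supported ones, and (7) follows. QED

In particular, $e_r(g)=1$ if and only if $\ell\perp\mathcal N_r$. We now identify $\mathcal N_2$.

**THEOREM 2.1.** *Assume (1). A function $h\in\mathcal O$ belongs to $\mathcal N_2$ if and only if $v/\phi$ is constant on each interval containing no zero of $\phi$. In that case $v=0$ on the component of $\{\phi\ne0\}$ that contains the origin.*

PROOF. Put $g_1(x)=xg(x)$. For $r=2$, a change of variable in each term of (6) gives

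$$W_h(z)=\int(2x-z)\,w(x)g(x-z)\,dx=z\,(w*g)(z)-2(w*g_1)(z). \tag{9}$$

By (1), $\phi\in H^1$ and $\mathcal Fg_1=-i\phi'$. Hence $W_h\equiv0$ if and only if, as distributions,

$$(v\phi)'=2v\phi'. \tag{10}$$

If (10) holds, then $v\phi$ is locally absolutely continuous. On an interval without zeros, so is $v/\phi=v\phi/\phi^2$, and its derivative vanishes by (10).

Conversely, suppose that $v=c_J\phi$ on each component $J$ of $\{\phi\ne0\}$, and let $a<b$. The integral of $2v\phi'$ over $(a,b)\cap J$ is the increment of $v\phi$ over that interval. The function $v\phi$ vanishes on $\{\phi=0\}$, and $\phi'=0$ almost everywhere on this set. Summing over $J$ gives $\int_a^b2v\phi'=(v\phi)(b)-(v\phi)(a)$, which is (10).

The last assertion holds because $v(0)=0$ and $\phi(0)=1$. QED

So a loss of efficiency at isolated zeros requires $v/\phi$ to jump there. Moments prevent such jumps.

**THEOREM 2.2.** *Assume (1). Suppose that for each real zero $t$ of $\phi$ there is an integer $m\ge1$ with $\mathrm E\,Y_1^{2m}<\infty$ and $\phi^{(m)}(t)\ne0$. Then $\mathcal N_2=\{0\}$ and $e_2(g)=1$.*

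PROOF. Let $h\in\mathcal N_2$, let $t$ be a zero, and take the least such $m$. By Taylor's formula $t$ is isolated. Since

$$\int|x|^m|w(x)|\,dx\le\|h\|\,(\mathrm E\,Y_1^{2m})^{1/2},$$

the function $v$ has $m$ continuous derivatives. By Theorem 2.1, $v=c_-\phi$ just to the left of $t$ and $v=c_+\phi$ just to the right. Therefore

$$c_-\phi^{(m)}(t)=v^{(m)}(t)=c_+\phi^{(m)}(t),$$

and $c_-=c_+$. A bounded interval contains only finitely many zeros, and the constant near the origin is $0$. Hence $v\equiv0$. QED

*Remark 2.1.* Subject to (1), the theorem covers all scale mixtures of normal densities and all infinitely divisible densities, for which $\phi$ has no zeros. It also covers all densities with exponentially bounded tails, including the log-concave ones, for which $\phi$ is analytic.

*Remark 2.2.* Continuation across a zero of a characteristic function is familiar from identification problems. Evdokimov and White [4] use it at simple zeros to extend a lemma of Kotlarski [10]. In the present problem the smoothness available for the continuation is determined by the tails of $g$.

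Suppose now that, for some $\alpha>1/2$ and positive constants $c$ and $C$,

$$c\le(1+|x|)^{1+\alpha}g(x)\le C\qquad\text{for all }x. \tag{11}$$

Call $t>0$ a *deep zero* if $\phi^{(j)}(t)=0$ for every integer $j$ with $0\le j<\alpha/2$. For $\alpha<2$ every positive zero is deep. Since $g,g'\in L^2$, we have $\phi\in L^1$, and we may define

$$w_t(x)=\pi^{-1}\int_t^\infty\phi(u)\sin(ux)\,du.$$

**THEOREM 2.3.** *Assume (1) and (11), where $\alpha$ is not an even integer.*

(i) *$\mathcal N_2=\{0\}$ if and only if there is no deep zero.*

(ii) *Suppose that the deep zeros have no finite accumulation point. Then $\mathcal N_2$ is the closed linear span of the functions $w_t/g$, where $t$ ranges over the deep zeros. In particular, $e_2(g)=1$ if and only if*

$$\int\ell(x)w_t(x)\,dx=0\qquad\text{for every deep zero }t.$$

PROOF. Put $s=(1+\alpha)/2$ and $m=\lfloor\alpha/2\rfloor$. Since $\|h\|^2=\int w^2/g$, condition (11) shows that $h\mapsto v$ is an isomorphism of $\mathcal O$ onto the odd imaginary functions in $H^s$. Also $\phi\in H^s\subset C^m$, and $\mathrm E\,Y_1^{2m}<\infty$.

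We use the theorem on extension by zero (Lions and Magenes [12], Chapter 1, Theorems 11.4 and 11.5, after localization). It states that if $s>1/2$, $s-\frac12$ is not an integer, $F\in H^s$, and $F^{(j)}(t)=0$ for $0\le j<s-\frac12$, then

$$\|F\,1_{(t,\infty)}\|_{H^s}\le C_s\|F\|_{H^s}. \tag{12}$$

(i) If there is no deep zero, Theorem 2.2 applies. If $t$ is a deep zero, then by (12)

$$v_t(u)=\mathcal Fw_t(u)=i\,\mathrm{sgn}(u)\,\phi(u)\,1(|u|>t)$$

belongs to $H^s$. By Theorem 2.1, $w_t/g\in\mathcal N_2$. This element is nonzero unless $\phi$ vanishes on $[t,\infty)$. In that case any nonzero odd imaginary test function supported in $\{|u|>t\}$ gives a nonzero element of $\mathcal N_2$.

(ii) Let $t_1<t_2<\cdots$ be the deep zeros, and let $h\in\mathcal N_2$. The proof of Theorem 2.2 applies at all other positive zeros. Hence $v=0$ on $[0,t_1]$, and $v$ is a constant multiple of $\phi$ on each of the remaining intervals into which the $t_j$ divide the half line. If there are finitely many $t_j$, then $v$ is a linear combination of the $v_{t_j}$.

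Otherwise $t_j\to\infty$, and each $v\,1_{(-t_j,t_j)}$ is such a linear combination. The function $v$ and its first $m$ derivatives vanish at $t_j$. Choose a smooth $\eta$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. By (12),

$$\|v\,1_{(t_j,\infty)}\|_{H^s}\le C_s\|v\,\eta(\cdot-t_j)\|_{H^s}\to0.$$

The convergence holds because multiplication by $\eta(\cdot-t_j)$ is uniformly bounded on $H^s$ and test functions are dense. By oddness, $v\,1_{(-t_j,t_j)}\to v$ in $H^s$. The criterion now follows from (7). QED

We next show that the loss does occur and can be large. Let

$$q_\nu(x)=C_\nu(1+x^2)^{-(\nu+1)/2},\qquad g_{\nu,b}(x)=(2b)^{-1}\int_{x-b}^{x+b}q_\nu(y)\,dy. \tag{13}$$

Up to scale, $q_\nu$ is the Student p.d.f. with $\nu$ degrees of freedom. The p.d.f. $g_{\nu,b}$ is that of a Student error plus an independent uniform error, and it is smooth, even and unimodal. Its score $\ell(x)$ is a weighted average of $-q_\nu'/q_\nu$ over $(x-b,x+b)$, and so is bounded. For $\nu>1/2$ it satisfies (1), and also (11) with $\alpha=\nu$.

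**THEOREM 2.4.** *Let $g=g_{\nu,b}$.*

(i) *If $\nu\ge2$, then $e_2(g)=1$ for every $b>0$.*

(ii) *If $1/2<\nu<2$, then $e_2(g)<1$ for all sufficiently large $b$.*

(iii) *If $1/2<\nu<1$, then $e_2(g)=O(b^{\nu-1})$, which tends to $0$ as $b\to\infty$.*

PROOF. Write $q=q_\nu$. The function $\mathcal Fq$ is positive, and smooth away from the origin (see (18) below). Since $\phi(t)=\mathcal Fq(t)\sin(bt)/(bt)$, the zeros of $\phi$ are the nonzero multiples of $\pi/b$, and they are simple.

Let $\nu\ge2$ and $h\in\mathcal N_2$. By (11), $v'\in H^{1/2}$, so that

$$\iint|v'(t)-v'(u)|^2\,|t-u|^{-2}\,dt\,du<\infty.$$

Hence $v'$ cannot have unequal one-sided limits at any point. At a zero $t$ these limits are $c_\pm\phi'(t)$, so $c_-=c_+$. Thus $v\equiv0$, which proves (i).

Now let $1/2<\nu<2$ and $b\ge2$. Constants below do not depend on $b$. We construct an element of $\mathcal N_2$ by replacing the factor $t$ in $\mathcal F(\ell g)(t)=it\phi(t)$ with a step function. Put

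$$S(t)=\pi\,\mathrm{sgn}(t)\lfloor|t|/\pi\rfloor,\qquad \Lambda(t)=i\,(t-S(t))\,\frac{\sin t}{t}.$$

The function $\Lambda$ is continuous. Away from the multiples of $\pi$, it and its first two derivatives are $O((1+|t|)^{-1})$. In particular, the jumps of $\Lambda'$ are square summable. It follows that $\|\Lambda'(\cdot+y)-\Lambda'\|_2^2\le C|y|$ for $|y|\le1$, and hence that $\Lambda\in H^s$ for every $s<3/2$. Thus $\Lambda=\mathcal F\lambda$ for a real odd function $\lambda$ with $\|\lambda\|_*<\infty$, where

$$\|F\|_*^2=\int F^2(x)(1+|x|)^{1+\nu}\,dx.$$

Let $Q_b(x)=bq(bx)$ and $\rho(x)=b^{-2}(\lambda*Q_b)(x/b)$. Then

$$\mathcal F(\ell g-\rho)(t)=i\,b^{-1}S(bt)\,\phi(t). \tag{14}$$

We claim that $\|\lambda*Q_b\|_*\le C$. The part of $Q_b$ on $[-1,1]$ has mass at most one, and contributes at most $C\|\lambda\|_*$ by Minkowski's inequality. The remaining part is at most $C|x|^{-1-\nu}1(|x|>1)$, so its $*$-norm is bounded. Since $H^{(1+\nu)/2}$ is an algebra, we have $\|F*G\|_*\le C\|F\|_*\|G\|_*$, and the claim follows.

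Now $g(x)\ge q(|x|+b)\ge c(b+|x|)^{-1-\nu}$. A change of variable therefore gives

$$\|\rho/g\|^2=\int\rho^2/g\le Cb^{\nu-2}\|\lambda*Q_b\|_*^2\le Cb^{\nu-2}. \tag{15}$$

By (14), (15) and Theorem 2.1, $h=\ell-\rho/g$ belongs to $\mathcal N_2$. Also $g\le(2b)^{-1}$, whence

$$\mathcal I\ge2b\int g'^2=(2b)^{-1}\int[q(x+b)-q(x-b)]^2\,dx\ge c/b. \tag{16}$$

Part (iii) follows from (7), (15) and (16).

For (ii), note that $\|\rho\|_2\le b^{-3/2}\|\lambda\|_2$. If $0\le x\le b+1$, then

$$0\le\ell(x)=\frac{q(x-b)-q(x+b)}{\int_{x-b}^{x+b}q}\le\frac{q(x-b)}{\int_1^2q}.$$

If $x>b+1$, then $0\le\ell(x)\le(\nu+1)/(x-b)$, because $\ell(x)$ is an average of $-q'/q$ over $(x-b,x+b)$. Hence $\|\ell\|_2\le C$, and

$$\langle\ell,h\rangle=\mathcal I-\int\ell\rho\ge cb^{-1}-Cb^{-3/2}>0$$

for large $b$. So $\ell$ is not orthogonal to $\mathcal N_2$. QED

## 3. Nonnegative windows

The kernels of [1] are nonnegative, which makes (2) a convex combination of midpoints. In this section we impose that restriction and take $g=q_\nu$. Then $\ell(x)=(\nu+1)x/(1+x^2)$. For $r=2$ the function of Lemma 2.1 is

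$$\psi_k=\int k(z)\chi_z\,dz=x\,(k*g)+k*g_1,\qquad\text{where }\chi_z(x)=(2x-z)g(x-z). \tag{17}$$

In terms of the modified Bessel function,

$$\phi(t)=c_\nu\,t^{\nu/2}K_{\nu/2}(t),\qquad t>0. \tag{18}$$

**THEOREM 3.1.** *Let $g=q_\nu$ with $\nu>1$. Then*

$$\kappa(t)=\phi^{-2}(t)\int_{|t|}^\infty e^{-u}\phi(u)\,du \tag{19}$$

*is the Fourier transform of an even, nonnegative, integrable function $k_\nu$. If (2) is computed with $k=\min(k_\nu,n^{1/2})$, then $n^{1/2}(\hat\mu_2-\mu)$ is asymptotically normal with mean $0$ and variance $1/\mathcal I$. For $\nu>2$ the same holds with $k=k_\nu$. For every $\nu>1$, $e_+(g)=1$.*

PROOF. We first show that $R=-\phi'/\phi=K_{\nu/2-1}/K_{\nu/2}$ is increasing and concave on $(0,\infty)$. Such properties of Bessel ratios have been much studied (see Yang and Zheng [15]), but a direct argument is short. We have $R>0$ and $R(t)\to1$ as $t\to\infty$. With $\beta=\nu-1>0$, Bessel's equation gives $R'=R^2+\beta R/t-1$. Differentiating,

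$$R''=(2R+\beta/t)R'-\beta R/t^2, \tag{20}$$

$$R'''=\big(2R+(\beta-2)/t\big)R''+2R'^2+4RR'/t. \tag{21}$$

Suppose that $R'(t_0)\le0$. Equation (20) is linear in $R'$ with a negative forcing term, so $R'<0$ on $(t_0,\infty)$. Then also $R''<0$ there, and $R\to-\infty$, which is false. Hence $R'>0$.

Equation (21) is therefore linear in $R''$ with a positive forcing term. If $R''(t_0)\ge0$, then $R''>0$ on $(t_0,\infty)$ and $R\to\infty$, which is again false. Hence $R''<0$.

For $t>0$ write

$$\kappa(t)=\int_0^\infty e^{-y+L_y(t)}\,dy,\qquad L_y(t)=-t+\log\phi(t+y)-2\log\phi(t).$$

Here $L_y''(t)=2R'(t)-R'(t+y)>0$, so $\kappa$ is convex on $(0,\infty)$. Since $\phi(t)\sim ct^{(\nu-1)/2}e^{-t}$,

$$\kappa(t)\sim c'\,t^{(1-\nu)/2}\qquad\text{as }t\to\infty. \tag{22}$$

By Pólya's criterion (Lukacs [13], Theorem 4.3.1), a continuous even function that is convex on $(0,\infty)$ and vanishes at infinity is the transform of a nonnegative integrable function. This gives $k_\nu$.

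Because $(1+x^2)g(x)$ is bounded, $\sup_z\|\chi_z\|<\infty$. Thus (17) defines $\psi_k$ for every integrable $k$, and

$$\|\psi_k\|\le C\|k\|_1,\qquad \mathrm E\,(1+Y_1^2)\xi^2\le C\|k\|_2^2. \tag{23}$$

Taking Fourier transforms in (17),

$$\mathcal F\psi_{k_\nu}=-i[(\kappa\phi)'+\kappa\phi']=-i(\kappa\phi^2)'/\phi=i\,\mathrm{sgn}(t)\,e^{-|t|}.$$

Hence $\psi_{k_\nu}(x)=x/[\pi(1+x^2)]=c_0\ell(x)$, where $c_0=[\pi(\nu+1)]^{-1}$.

If $\nu>2$, then $k_\nu\in L^2$ by (22), and Lemma 2.1 applies directly. For general $\nu>1$ put $k^{(n)}=\min(k_\nu,n^{1/2})$. By (23), $\psi_{k^{(n)}}\to c_0\ell$ in $\mathcal O$. Therefore $D_{k^{(n)}}\to c_0\mathcal I$ and $e(k^{(n)})\to1$.

Finally, $\|k^{(n)}\|_2^2=O(n^{1/2})$. By (23), $\mathrm{Var}\,V_n=O(n^{-1/2})$, and the degenerate part of the Hoeffding decomposition of $U_n$ has variance $O(n^{-3/2})$. Thus $V_n\to c_0\mathcal I$ in probability, and $n^{1/2}U_n=c_0n^{-1/2}\sum\ell(Y_i)+o_P(1)$. QED

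*Remark 3.1.* For $\nu=3$ we have $\phi(t)=(1+|t|)e^{-|t|}$ and $4\kappa(t)=(3+2|t|)/(1+|t|)^2$. The efficient window is

$$k_3(z)=\frac1{4\pi}\int_0^\infty\frac{y(2+y)e^{-y}}{y^2+z^2}\,dy.$$

For $\nu=1$, formula (19) gives $\kappa\equiv1/2$, the transform of a point mass. The shrinking window of [7] is therefore the end member of this family. The next theorem shows that below this point it remains the best nonnegative choice, although it is no longer efficient.

**THEOREM 3.2.** *Let $g=q_\nu$ with $1/2<\nu\le1$. Then*

$$e_+(g)=\Big(\int g^2\Big)^2\Big/\Big(4\,\mathcal I\int x^2g^3\Big). \tag{24}$$

*This is the limit of $e(k(\cdot/a))$ as $a\to0$, for every bounded even p.d.f. $k$ with compact support. It equals one if and only if $\nu=1$.*

PROOF. Note that $\chi_0=2xg$. By (17) and bounded convergence, the function $\psi$ belonging to $a^{-1}k(\cdot/a)$ tends to $\chi_0$ in $\mathcal O$. Also $\langle\ell,\chi_0\rangle=\int g^2$. So the limiting efficiency is the right side of (24). It equals one exactly when $\chi_0$ is proportional to $\ell$, that is, when $\nu=1$.

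It remains to show that no nonnegative window does better. It suffices to prove that

$$W_{\chi_0}(z)/W_{\chi_0}(0)\ge W_\ell(z)/W_\ell(0)\qquad\text{for all }z. \tag{25}$$

Indeed, $W_{\chi_0}(0)=\|\chi_0\|^2$ and $W_\ell(0)=\int g^2$. Integrating (25) against $k\ge0$ and using (8), we get

$$\|\psi_k\|/\|\chi_0\|\ge\langle\chi_0,\psi_k\rangle/\|\chi_0\|^2\ge D_k\Big/\!\int g^2,$$

which is the required bound on $e(k)$.

Put $p=(\nu+1)/2$, so that $3/4<p\le1$. By (9), $W_\ell$ and $W_{\chi_0}$ are positive multiples of $T_{p+1}$ and $T_{2p}$ respectively, where

$$T_\theta(z)=\int x(2x-z)(1+x^2)^{-\theta}\big(1+(x-z)^2\big)^{-p}\,dx.$$

Express the two powers as gamma integrals, with variables $yu$ and $y(1-u)$, where $y>0$ and $0<u<1$. The integral in $x$ is

$$\int x(2x-z)e^{-yux^2-y(1-u)(x-z)^2}dx=(\pi/y)^{1/2}e^{-yu(1-u)z^2}\big[y^{-1}+(1-u)(1-2u)z^2\big].$$

Put $A=1+u(1-u)z^2$ and $\gamma=p+\theta-3/2>0$. Integrate in $y$, and then by parts in $u$. The boundary terms vanish because $\theta>1$. With $C>0$ independent of $z$, we obtain

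$$\begin{aligned}
T_\theta(z)&=C\int_0^1u^{\theta-1}(1-u)^{p-1}\big[A^{-\gamma}-(1-u)\,\partial_uA^{-\gamma}\big]\,du\\
&=C\int_0^1A^{-\gamma}\,u^{\theta-2}(1-u)^{p-1}\big[(1-p)u+(\theta-1)(1-u)\big]\,du.
\end{aligned}$$

Now regard $u$ as a Beta$(p,p)$ random variable. Since $A$ is unchanged when $u$ is replaced by $1-u$,

$$\frac{T_{p+1}(z)}{T_{p+1}(0)}=\mathrm E\,A^{-(2p-1/2)},\qquad \frac{T_{2p}(z)}{T_{2p}(0)}=\frac{\mathrm E\,[A^{-(3p-3/2)}\,\Omega]}{\mathrm E\,\Omega},$$

where $\Omega=\omega(u)+\omega(1-u)$ and $\omega(u)=(2p-1)u^{p-1}-(3p-2)u^p$.

The function $\omega$ is positive and convex on $(0,1)$. Hence $\Omega$ is a nondecreasing function of $|u-\frac12|$, and so is $A^{-(3p-3/2)}$. Their covariance is therefore nonnegative, and the second ratio is at least $\mathrm E\,A^{-(3p-3/2)}$. This is at least the first ratio, because $A\ge1$ and $3p-3/2\le2p-1/2$. So (25) holds. QED

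## 4. Large-sample theory of $\hat\mu_r$ for $r\ge3$

A third observation removes the obstruction at isolated zeros, with no further condition on the tails. The continuation argument below is a linearized form of the one used to recover a function from its triple correlation; see Jaming and Kolountzakis [9].

**THEOREM 4.1.** *Assume (1), and suppose that $\phi$ does not vanish identically on any interval. Then $\mathcal N_3=\{0\}$ and $e_3(g)=1$.*

PROOF. Let $h\in\mathcal N_3$. Since $\int w=0$, integrating $W_h(z_2,z_3)$ in $z_3$ gives the function $W_h$ of order 2. The double integral converges absolutely by (1). Thus $h\in\mathcal N_2$. Choose $\delta>0$ with $\phi>0$ on $(-\delta,\delta)$. By Theorem 2.1, $v=0$ on that interval.

As $B_h$ is symmetric in its arguments, a shift of the variable of integration gives

$$0=W_h(-z_2,z_3-z_2)-W_h(z_2,z_3)=z_2\int B_h(x,x+z_2,x+z_3)\,dx.$$

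The last integral is an integrable function of $(z_2,z_3)$, and it vanishes almost everywhere. Taking its Fourier transform, we find that

$$v(t_1)\phi(t_2)\phi(t_3)+\phi(t_1)v(t_2)\phi(t_3)+\phi(t_1)\phi(t_2)v(t_3)=0$$

whenever $t_1+t_2+t_3=0$. The choice $(t+u,-t,-u)$ with $|u|<\delta$ yields

$$v(t+u)\phi(t)=\phi(t+u)v(t). \tag{26}$$

Let $T\ge\delta$ be the supremum of the $a$ such that $v=0$ on $[0,a]$. If $T$ were finite, we could choose $t\in(T-\delta,T)$ with $\phi(t)\ne0$. Then (26) would give $v=0$ on $[0,t+\delta)$, although $t+\delta>T$. Hence $v\equiv0$. QED

In particular, $e_3=1$ for all the densities of Theorem 2.4. Some condition on $\phi$ is needed, however large the order.

**THEOREM 4.2.** *Assume (1) and (11), and suppose that $\phi$ has compact support. Then $e_r(g)<1$ for every $r\ge2$.*

PROOF. Let $\phi$ vanish outside $[-T,T]$, and put $J=[-(r-1)T,(r-1)T]$. Let $w$ be real and odd, with $\mathcal Fw$ a test function supported outside $J$. By (11), $h=w/g\in\mathcal O$.

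Each term of $W_h(z)$ is the integral of a translate of $w$ against $x$ times a product of $r-1$ translates of $g$. The latter function is in $L^2$, and its transform is supported in $J$. By Parseval's identity, $h\in\mathcal N_r$.

Suppose that $e_r(g)=1$. Then $\int\ell w=0$ for every such $w$. The function $\ell$ is odd, and it is a tempered distribution by (1) and (11). So $\mathcal F\ell$ is supported in $J$. By the Paley–Wiener–Schwartz theorem, $\ell$ and $g$ extend to entire functions of exponential type. The equation $g'=-\ell g$ then shows that $g$ has no complex zeros. By Hadamard's theorem $g(x)=e^{a+bx}$, which is not a p.d.f. QED

*Remark 4.1.* An example is $g(x)=2(x-\sin x)/(\pi x^3)$, for which $\phi(t)=[\max(1-|t|,0)]^2$. Its tails have the same order as those of the Cauchy density.

## 5. Concluding remarks

1. Suppose that $X_i=\mu+\sigma Y_i$ with $\sigma$ unknown, and that $\hat\sigma$ is a consistent estimate. For a smooth window with compact support, $k(\cdot/\hat\sigma)$ gives the same limit law as $k(\cdot/\sigma)$. To see this, take $\sigma=1$ and let $Z_n(a)$ be $n^{1/2}U_n$ computed with $k(\cdot/a)$. The derivative $Z_n'(a)$ is the same statistic for the even function $\partial_ak(\cdot/a)$. It therefore has mean zero and variance bounded uniformly in $n$ and in $a\in[1/2,2]$. When $\hat\sigma$ lies in this interval,
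$$|Z_n(\hat\sigma)-Z_n(1)|^2\le|\hat\sigma-1|\int_{1/2}^2Z_n'(a)^2\,da=o_P(1).$$
The denominator $V_n$ is Lipschitz in $a$, uniformly in $n$. By Lemma 2.1, $e_r(g)$ can thus be approached without knowledge of $\sigma$.

2. The obstruction at isolated zeros is peculiar to location. The scale estimate of [1] is based on the denominator of (2), whose linear part is generated by $2(k*g-D_k)$. An even function $h\in L^2(g\,dx)$ with mean zero that is orthogonal to all these functions satisfies $\phi\,\mathcal F(hg)=0$. They are therefore dense among the even functions with mean zero whenever $\phi$ vanishes on no interval.

3. The quantities $e_r$ and $e_+$ are suprema over fixed windows. By a diagonal argument, their values are attained in the limit by windows that change slowly enough with $n$. In the other direction, the Hoeffding decomposition gives $n\,\mathrm{Var}(U_n/D_k)\ge\sigma_k^2$ for every window and every $n\ge r$. Our bounds therefore hold for the variance of the normalized numerator along any sequence of windows. We do not claim that they hold for the limit laws of arbitrary sequences.

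4. When $\alpha$ is an even integer, or when the deep zeros accumulate, formula (7) and Theorem 2.1 still apply, but we have not reduced them to an explicit criterion. Nor have we characterized the densities with $e_+(g)=1$ outside the Student family.
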